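# Updating the preconditioner within a conjugate gradient iteration: a Chebyshev bound, with an application to support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The preconditioned conjugate gradient method is studied when its symmetric positive-definite preconditioner is changed during a solve and the standard recurrence is continued without a restart. In exact arithmetic, the classical Chebyshev bound is shown to remain valid once the initial condition number is multiplied by the condition numbers of the successive changes. The changes need not be small or infrequent. A refined bound is sharp, over all dimensions, to within a factor that depends only on the bound on the initial condition number. The growth of the product that still guarantees convergence is determined exactly. The results are applied to the preconditioner of Gertz and Griffin for support vector machines.

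**Keywords** Conjugate gradient method · Variable preconditioning · Chebyshev bounds · Interior-point methods · Support vector machines

## 1 Introduction

Gertz and Griffin [3] generate support vector machine (SVM) classifiers with an interior-point method whose linear systems $Mx=b$ are solved by the preconditioned conjugate gradient (PCG) method. Their preconditioner treats a subset of the observations exactly. When a solve takes too long, they enlarge the subset, update the preconditioner, and continue the iteration. This may be repeated until the preconditioner is $M$ itself.

Their analysis uses the Chebyshev bound, which assumes a fixed preconditioner. If the search direction is discarded at each update, that bound applies between updates. We ask what happens if the direction is kept. The description in [3] does not say that it is discarded, although we make no claim about the accompanying code.

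Variable preconditioning has been studied by Axelsson and Vassilevski [1], Golub and Ye [6], Notay [10], and Knyazev and Lashuk [7]. Their convergence bounds concern modified recurrences. When only the quality of each preconditioner is controlled, those recurrences can be as slow as steepest descent [7]. We know of no Chebyshev bound for the standard recurrence that allows changes of arbitrary size.

We prove such a bound, for symmetric positive-definite matrices and exact arithmetic. Let $P_k$ be the preconditioner at step $k$, and define
$$
K_k=\kappa(P_0^{-1}M)\,\kappa(P_1^{-1}P_0)\cdots\kappa(P_k^{-1}P_{k-1}), \tag{1}
$$
where $\kappa$ denotes the ratio of the extreme eigenvalues. Our main result implies that the solution $x_*$ and the iterates satisfy
$$
\|x_*-x_k\|_M\le 2\left(\frac{\sqrt{K_{k-1}}-1}{\sqrt{K_{k-1}}+1}\right)^{k}\|x_*-x_0\|_M. \tag{2}
$$
We also give a lower bound that applies even to methods with full orthogonalization. Finally, a nondecreasing sequence of bounds $K_k\le\bar K_k$, with $\bar K_0>1$, guarantees convergence if and only if $\sum_k\bar K_k^{-1/2}=\infty$. When the sum is finite, the method can fail on a $2\times2$ system even though $P_k\to M$.

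In Sect. 2, we state the method, and in Sect. 3 we review related methods. The bounds are proved in Sect. 4. They are applied to the SVM preconditioner and to the timing of restarts in Sect. 5.

## 2 The preconditioned conjugate gradient method

Throughout, $M,P_0,P_1,\ldots$ are symmetric positive-definite $m\times m$ matrices, and arithmetic is exact. The choice of $P_k$ may depend on the earlier steps. We write $\|y\|_P^2=y^TPy$, and $P\preceq Q$ if $Q-P$ is positive semidefinite. We set $P_{-1}=M$ and $K_{-1}=1$.

Let $r_k=b-Mx_k$ and $\rho_k=r_k^TP_k^{-1}r_k$. The standard PCG recurrence (see Golub and Van Loan [5]) is
$$
p_k=P_k^{-1}r_k+\frac{\rho_k}{\rho_{k-1}}\,p_{k-1},\qquad
x_{k+1}=x_k+\frac{\rho_k}{p_k^TMp_k}\,p_k, \tag{3}
$$
with $p_0=P_0^{-1}r_0$. If $r_k=0$, the method stops, and all later iterates are taken to be $x_*$.

With $h_0=0$ and $h_{k+1}=p_k/\rho_k$, the recurrence becomes
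$$
h_{k+1}=h_k+\frac{P_k^{-1}r_k}{\rho_k},\qquad
\delta_k=\frac1{\|h_{k+1}\|_M^2},\qquad
r_{k+1}=r_k-\delta_kMh_{k+1}. \tag{4}
$$
Let $\varepsilon_k=\|x_*-x_k\|_M^2=r_k^TM^{-1}r_k$. Induction on (4) shows that, while $r_k\ne0$,
$$
r_k^Th_k=0,\qquad r_k^Th_{k+1}=1,\qquad r_{k+1}^Th_{k+1}=0,\qquad
\varepsilon_{k+1}=\varepsilon_k-\delta_k. \tag{5}
$$
In particular $h_{k+1}\ne0$, so the method is well defined.

Multiplying any $P_k$ by a positive scalar changes neither $P_k^{-1}r_k/\rho_k$ nor the numbers (1). We may therefore scale each preconditioner separately without changing the iterates.

We use the notation
$$
q(K)=\frac{\sqrt K-1}{\sqrt K+1}=\tanh\left(\tfrac14\log K\right),\qquad q_k=q(K_k).
$$
For $K\ge1$, the function $q$ is increasing and satisfies $q(K)\le\exp(-2/\sqrt K)$.

## 3 Flexible methods

The usual response to a variable preconditioner is to make $p_k$ explicitly $M$-orthogonal to one or more earlier directions. Such methods are called *flexible*. Golub and Ye [6] and Notay [10] analyze them mainly when each preconditioning operation approximates one fixed operator.

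Knyazev and Lashuk [7] assume only that $\kappa(P_k^{-1}M)\le\bar\kappa$. They show that every flexible step then reduces the error by at least the steepest descent factor $(\bar\kappa-1)/(\bar\kappa+1)$. In sufficiently high dimension this factor can be attained at every step, even with full orthogonalization. They also observe numerically that (3) can be much slower than steepest descent.

A single update resembles starting the conjugate gradient method with a nonstandard direction. Crowder and Wolfe [2] showed that finite termination can then be lost, and Powell [11] showed that the method either terminates or converges only linearly.

The obstacle to a bound such as (2) is that, after an update, the error need not be optimal over a Krylov space. The usual comparison with a Chebyshev polynomial is therefore unavailable. We use a monotonicity argument in its place.

## 4 Convergence with a changing preconditioner

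### 4.1 Monotone sequences of preconditioners

While $r_k\ne0$, define scalars by
$$
c_0=1,\quad g_0=0,\qquad g_{k+1}=g_k+\frac{c_k}{\rho_k},\qquad c_{k+1}=c_k-\delta_kg_{k+1}. \tag{6}
$$
For a vector $y$ and a positive-definite matrix $P$, let
$$
L_k(y;P)=\|y-c_kh_k\|_P^2-\|y\|_M^2+g_k\left(2r_k^Ty-c_k\right).
$$
This function is monotone in $P$. The next proposition shows that a PCG step only translates its argument.

**Proposition 1** *If $r_k\ne0$, then for every $y$,*
$$
L_k(y;P_k)=\|y-c_kh_{k+1}\|_{P_k}^2-\|y\|_M^2+g_{k+1}\left(2r_k^Ty-c_k\right) \tag{7}
$$
*and*
$$
L_k(y;P_k)=L_{k+1}\left(y-\delta_kg_{k+1}h_{k+1};\,P_k\right). \tag{8}
$$

*Proof* By (4) and $r_k^Th_k=0$,
$$
\|y-c_kh_{k+1}\|_{P_k}^2=\|y-c_kh_k\|_{P_k}^2-\frac{c_k}{\rho_k}\left(2r_k^Ty-c_k\right).
$$
Together with (6), this gives (7).

Write $g=g_{k+1}$, $h=h_{k+1}$, and $y'=y-\delta_kgh$. Then $y'-c_{k+1}h=y-c_kh$. Furthermore, (4)–(6) give
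$$
\begin{aligned}
\|y'\|_M^2&=\|y\|_M^2-2\delta_kg\,h^TMy+\delta_kg^2,\\
g\left(2r_{k+1}^Ty'-c_{k+1}\right)&=g\left(2r_k^Ty-c_k\right)-2\delta_kg\,h^TMy+\delta_kg^2.
\end{aligned}
$$
The additional terms cancel in $L_{k+1}(y';P_k)$, which therefore equals the right-hand side of (7). □

Consider now the recurrence
$$
F_0=\rho_0,\qquad \frac1{F_k}=\frac1{F_{k-1}-\delta_{k-1}}+\frac1{\rho_k}. \tag{9}
$$
For a fixed preconditioner, this is the Gauss–Radau recurrence, with prescribed node 1, that is used to estimate the error; see Golub and Meurant [4] and Meurant and Tichý [8]. Its usual justification requires orthogonal residuals. Proposition 1 shows that monotonicity of the preconditioners suffices.

**Proposition 2** *In each of the following cases, (9) is well defined for all $k$ such that $r_k\neq0$.*

*(a) If $M\succeq P_0\succeq P_1\succeq\cdots$, then $F_k\ge\varepsilon_k$.*

*(b) If $M\preceq P_0\preceq P_1\preceq\cdots$, then $0<F_k\le\delta_k$, and $F_k<\delta_k$ if $r_{k+1}\ne0$.*

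*Proof* We show that $c_k$ and $g_{k+1}$ are nonzero whenever $r_k\ne0$. It then follows from (6) that $F_k=c_k/g_{k+1}$ solves (9). Observe that $L_0(y;M)=0$ for all $y$.

In case (a), monotonicity in $P$ and (8) imply by induction that $L_k(y;P_k)\le0$ for all $y$. Suppose that $c_k>0$ and $g_k\ge0$, as is true for $k=0$. Then $g_{k+1}>0$. Substituting $y=g_{k+1}M^{-1}r_k$ in (7) and dropping the first term gives
$$
g_{k+1}^2\varepsilon_k-g_{k+1}c_k\le0.
$$
Thus $F_k\ge\varepsilon_k$. Moreover $c_{k+1}\ge g_{k+1}\varepsilon_{k+1}$, which is positive if $r_{k+1}\ne0$. This completes the induction.

In case (b), the same reasoning gives $L_k(y;P_k)\ge0$ for all $y$. The linear recurrence (6) is invertible, so $c_k$ and $g_k$ are not both zero. If $c_k=0$ and $r_k\ne0$, then
$$
L_k(y;P_k)=2g_kr_k^Ty+O(\|y\|_2^2)
$$
takes negative values. Hence $c_k\ne0$ whenever $r_k\ne0$.

Substituting $y=c_kh_{k+1}$ in (7) now gives $g_{k+1}c_k\ge c_k^2/\delta_k$. Therefore $g_{k+1}\ne0$ and $0<F_k\le\delta_k$. If $F_k=\delta_k$, then $c_{k+1}=0$, which is possible only if $r_{k+1}=0$. □

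### 4.2 A Chebyshev bound

Any sequence of preconditioners can be scaled to be decreasing, and can also be scaled to be increasing. Both parts of Proposition 2 therefore apply to the same iterates. The two scalings differ at step $k$ by the factor $K_k$, and comparing them gives our main result.

**Proposition 3** *For any symmetric positive-definite $M,P_0,P_1,\ldots$ and any $k\ge1$, the iterates (3) satisfy*
$$
\frac{\|x_*-x_k\|_M}{\|x_*-x_0\|_M}\le\frac{2Z_k}{1+Z_k^2},
\qquad Z_k=(q_0q_{k-1})^{1/2}\prod_{j=1}^{k-1}q_j, \tag{10}
$$
*provided that $x_0\neq x_*$.*

*Proof* We may assume that $r_k\ne0$. Then $K_0>1$, because $K_0=1$ implies $r_1=0$. Since $x_k$ does not depend on $P_k$, we may also take $P_k=P_{k-1}$, so that $K_k=K_{k-1}$.

Scale the preconditioners in turn so that the least eigenvalue of $P_j^{-1}P_{j-1}$ is one. Then
$$
P_j\preceq P_{j-1}\qquad\text{and}\qquad K_jP_j\succeq K_{j-1}P_{j-1}
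$$
for $j\ge0$. Let $\rho_j$ and $F_j$ refer to this scaling. Let $G_j$ be the solution of (9) for the preconditioners $K_jP_j$, for which $\rho_j$ is replaced by $\rho_j/K_j$. Define
$$
U_j=F_j-\varepsilon_j,\qquad V_j=\varepsilon_j-G_j.
$$
By Proposition 2 and (5), we have $U_j\ge0$ and $0\le V_j<\varepsilon_j$ for $0\le j\le k$. We also have $V_{j-1}>\varepsilon_j$ for $1\le j\le k$. For these $j$, the two recurrences read
$$
\frac1{\varepsilon_j+U_j}=\frac1{\varepsilon_j+U_{j-1}}+\frac1{\rho_j}, \tag{11a}
$$
$$
\frac{K_j}{\rho_j}=\frac1{\varepsilon_j-V_j}+\frac1{V_{j-1}-\varepsilon_j}, \tag{11b}
$$
and every denominator is positive.

Let
$$
\zeta_j=q_0\prod_{i=1}^jq_i^2,\qquad w_j=\frac{1-\zeta_j}{1+\zeta_j}.
$$
We claim that, for $0\le j<k$,
$$
V_j+w_j^2U_j\le(1-w_j^2)\,\varepsilon_0. \tag{12}
$$
For $j=0$ this is an equality, because $w_0^2=1/K_0$, $U_0=\rho_0-\varepsilon_0$, and $V_0=\varepsilon_0-\rho_0/K_0$.

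Suppose that (12) holds for $j-1$. By continuity, there are $u,v>0$ such that
$$
u+v=\tfrac12\log K_j,\qquad \sinh v=w_{j-1}\sinh u.
$$
We use the Cauchy–Schwarz inequality in the form
$$
(\alpha+\beta)^2\le\left(\frac1A+\frac1B\right)\left(\alpha^2A+\beta^2B\right),\qquad A,B>0. \tag{13}
$$
Apply it to (11a) with $(\alpha,\beta)=(\sinh v,e^{-v})$, and to (11b) with $(\alpha,\beta)=(\cosh u,\sinh u)$. We obtain
$$
\begin{aligned}
(\varepsilon_j+U_j)\cosh^2v&\le(\varepsilon_j+U_{j-1})\sinh^2v+e^{-2v}\rho_j,\\
e^{2u}\rho_j/K_j&\le(\varepsilon_j-V_j)\cosh^2u+(V_{j-1}-\varepsilon_j)\sinh^2u.
\end{aligned}
$$
Because $e^{2u}/K_j=e^{-2v}$, both $\rho_j$ and $\varepsilon_j$ cancel when these inequalities are added. Hence
$$
\begin{aligned}
V_j\cosh^2u+U_j\cosh^2v&\le\left(V_{j-1}+w_{j-1}^2U_{j-1}\right)\sinh^2u\\
&\le\left(\sinh^2u-\sinh^2v\right)\varepsilon_0
=\left(\cosh^2u-\cosh^2v\right)\varepsilon_0.
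\end{aligned}
$$
The sum-to-product identities give
$$
\frac{\cosh u-\cosh v}{\cosh u+\cosh v}
=\tanh^2\left(\frac{u+v}2\right)\frac{\sinh u-\sinh v}{\sinh u+\sinh v}
=q_j^2\zeta_{j-1}=\zeta_j.
$$
Thus $\cosh v/\cosh u=w_j$, and (12) follows on dividing by $\cosh^2u$.

It remains to bound $\varepsilon=\varepsilon_k$. Write $U,V,w,\zeta,K,q$ for the quantities with index $k-1$. Since $U_k,V_k\ge0$ and $K_k=K$, equations (11) with $j=k$ give
$$
\frac1{\rho_k}\le\frac{U}{\varepsilon(\varepsilon+U)},\qquad
\frac K{\rho_k}\ge\frac{V}{\varepsilon(V-\varepsilon)}.
$$
Therefore $U>0$ and $V(\varepsilon+U)\le KU(V-\varepsilon)$, that is,
$$
\varepsilon\left(\frac1U+\frac KV\right)\le K-1.
$$
By (13), $(w+\sqrt K)^2\le(1/U+K/V)(w^2U+V)$. Combining these inequalities with (12), we find that
$$
\frac{\varepsilon}{\varepsilon_0}\le\frac{(K-1)(1-w^2)}{(w+\sqrt K)^2}=\frac{4q\zeta}{(1+q\zeta)^2}.
$$
The equality follows by substituting $\sqrt K=(1+q)/(1-q)$ and $w=(1-\zeta)/(1+\zeta)$. Since $q\zeta=Z_k^2$, this is (10). □

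The numbers $q_j$ are nondecreasing, so $Z_k\le q_{k-1}^k$, and (2) follows. For a fixed preconditioner with $K_0>1$, the right-hand side of (10) is exactly the classical value
$$
1\Big/T_k\!\left(\frac{K_0+1}{K_0-1}\right),
$$
where $T_k$ is the Chebyshev polynomial. The right-hand side of (10) is also nondecreasing in each $K_j$, so upper bounds on the $K_j$ may be used in their place.

### 4.3 Sharpness of the bound

The method (3), the flexible methods of Sect. 3, and their restarted versions all satisfy
$$
x_k\in x_0+\operatorname{span}\left\{P_j^{-1}r_j : 0\le j<k\right\}. \tag{14}
$$
We give a lower bound for every such method. The use of a tridiagonal matrix follows the standard lower bounds for first-order methods (see Nesterov [9]). The additional ingredient is the sequence of preconditioners.

**Proposition 4** *Let $1<\bar K_0\le\cdots\le\bar K_{N-1}$, and let $\bar q_j=q(\bar K_j)$. There are a system of order $N+1$, a starting point, and preconditioners with $K_j\le\bar K_j$ for $j<N$, such that every method obeying (14) satisfies*
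$$
\|x_*-x_k\|_M\ge\bar q_0\cdots\bar q_{k-1}\,\|x_*-x_0\|_M>0,\qquad 1\le k\le N.
$$

*Proof* Index the coordinates by $0,\ldots,N$. For a positive vector $s=(s_0,\ldots,s_{N-1})$, define a positive-definite tridiagonal matrix $H(s)$ by
$$
y^TH(s)y=\frac{y_0^2+y_N^2}2+\frac14\sum_{i=0}^{N-1}\left[s_i(y_i-y_{i+1})^2+\frac{(y_i+y_{i+1})^2}{s_i}\right].
$$
Take $s_i=\bar K_i^{1/2}$ and $s_{-1}=1$, and put
$$
M=H(s),\qquad P_j=H\big(s^{(j)}\big),\qquad s_i^{(j)}=\max(1,s_i/s_j).
$$
This is consistent with $P_{-1}=M$. Since $1\le s_i^{(j-1)}/s_i^{(j)}\le s_j/s_{j-1}$, a term-by-term comparison gives
$$
\frac{s_{j-1}}{s_j}P_j\preceq P_{j-1}\preceq\frac{s_j}{s_{j-1}}P_j.
$$
It follows that $K_j\le s_j^2=\bar K_j$.

Let $x_0=0$ and $b=(1,0,\ldots,0)^T$. Let $E_k$ be the space of vectors supported on the coordinates $0,\ldots,k-1$. Because $s_i^{(j)}=1$ for $i\le j$, the matrix $P_j$ acts as the identity on $E_{j+1}$. If $x_j\in E_j$, then $r_j\in E_{j+1}$, and so $P_j^{-1}r_j=r_j$. By (14) and induction, $x_k\in E_k$ for $k\le N$.

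We now compute the distance from $x_*$ to $E_k$. Introduce the coordinates $t_i=y_i-\bar q_iy_{i+1}$ for $i<N$, and $t_N=y_N$. Direct expansion gives
$$
\frac14\left[s_i(y_i-y_{i+1})^2+\frac{(y_i+y_{i+1})^2}{s_i}\right]
=\frac{t_i^2}{1-\bar q_i^2}+\frac{y_{i+1}^2-y_i^2}2.
$$
With $\pi_0=1$ and $\pi_i=\bar q_0\cdots\bar q_{i-1}$, we therefore have
$$
y^TMy=\sum_{i<N}\frac{t_i^2}{1-\bar q_i^2}+t_N^2,\qquad b^Ty=\sum_{i\le N}\pi_it_i.
$$
Completing the squares yields
$$
\|x_*-y\|_M^2=\sum_{i<N}\frac{\big(t_i-(1-\bar q_i^2)\pi_i\big)^2}{1-\bar q_i^2}+(t_N-\pi_N)^2.
$$
A vector $y$ lies in $E_k$ exactly when $t_i=0$ for all $i\ge k$. The minimum over $E_k$ is thus
$$
\sum_{i=k}^{N-1}(\pi_i^2-\pi_{i+1}^2)+\pi_N^2=\pi_k^2.
$$
The case $k=0$ gives $\|x_*-x_0\|_M=1$, and the result follows. □

The upper bound (10), evaluated at the $\bar K_j$, exceeds this lower bound by a factor of at most $2\bar q_0^{-1/2}$. The factor is less than three if $\bar K_0\ge9$. Thus, when only the numbers (1) are controlled, full orthogonalization improves the worst-case error of (3) by at most this factor.

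### 4.4 Preconditioners that approach the matrix

The product (1) increases even when an update improves the preconditioner. We show that this cannot be avoided for the recurrence (3). The first proposition is a preconditioned form of Powell's observation [12] that an inefficient Fletcher–Reeves direction persists on a spherical quadratic.

**Proposition 5** *If $k\ge1$, $r_k\ne0$, and $P_k=M$, then $\varepsilon_{k+1}/\varepsilon_k=\varepsilon_k/\varepsilon_{k-1}$.*

*Proof* We have $h_{k+1}=h_k+M^{-1}r_k/\varepsilon_k$, and the two terms are $M$-orthogonal by (5). Hence $1/\delta_k=1/\delta_{k-1}+1/\varepsilon_k$. Multiplying by $\varepsilon_k$ gives $\varepsilon_k/\delta_k=\varepsilon_{k-1}/\delta_{k-1}$, which is equivalent to the assertion. □

After a switch to the exact preconditioner, the method therefore repeats indefinitely the last reduction factor that it achieved before the switch.

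For example, let $M=\operatorname{diag}(1,\lambda)$ with $\lambda>1$, and take $P_0=I$ and $r_0=(1,1)^T$. Without an update, the method terminates in two steps. If instead $P_k=M$ for $k\ge1$, then every step reduces the error by $(\lambda-1)/(\lambda+1)$. This is exactly $q_k$ for $k\geq1$, since $K_k=\lambda^2$.

With infinitely many updates, convergence itself can be lost.

**Proposition 6** *Let $1<\bar K_0\le\bar K_1\le\cdots$. Every run of (3) with $K_k\le\bar K_k$ for all $k$ converges to $x_*$ if and only if*
$$
\sum_{k=0}^\infty\bar K_k^{-1/2}=\infty.
$$
*If the sum is finite, there is such a run with $m=2$ and $P_k\to M$ whose error is bounded away from zero.*

*Proof* By Proposition 3,
$$
\|x_*-x_k\|_M\le2\exp\Big(-2\sum_{j=1}^{k-1}\bar K_j^{-1/2}\Big)\|x_*-x_0\|_M,
$$
which proves sufficiency.

Suppose that the sum is finite. Let $M$ be the $2\times2$ identity, and let $r_0\ne0$. We maintain an orthonormal basis $(u_k,v_k)$ and a scalar $\tau_k\ge0$ such that
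$$
r_k=\|r_k\|_2\,u_k,\qquad h_k=\tau_kv_k/\|r_k\|_2,
$$
beginning with $\tau_0=0$. For numbers $\eta_k\in[0,\frac12]$ with $\eta_0>0$, set
$$
P_k^{-1}=I+\eta_kS_k,\qquad S_k=u_kv_k^T+v_ku_k^T.
$$
Substitution in (4) gives $\tau_{k+1}=\tau_k+\eta_k$ and
$$
u_{k+1}=\frac{\tau_{k+1}u_k-v_k}{(1+\tau_{k+1}^2)^{1/2}},\qquad
v_{k+1}=\frac{u_k+\tau_{k+1}v_k}{(1+\tau_{k+1}^2)^{1/2}},\qquad
\varepsilon_{k+1}=\frac{\varepsilon_k}{1+\tau_{k+1}^{-2}}.
$$
The error is therefore bounded away from zero if $\sum_k\tau_{k+1}^{-2}<\infty$.

At step $k$, the basis rotates through an angle whose sine has magnitude $(1+\tau_{k+1}^2)^{-1/2}$. The reflections $S_k$ thus satisfy $\|S_{k+1}-S_k\|_2\le2/\tau_{k+1}$, and
$$
D_k:=\|P_{k+1}^{-1}-P_k^{-1}\|_2\le|\eta_{k+1}-\eta_k|+2\eta_k/\tau_{k+1}.
$$
The least eigenvalue of $P_k^{-1}$ is $1-\eta_k$, so
$$
\kappa(P_{k+1}^{-1}P_k)\le\left(1+\frac{D_k}{1-\eta_k}\right)\left(1+\frac{D_k}{1-\eta_{k+1}}\right).
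$$
Now $1/(1-\eta)\le1+2\eta$ on $[0,\frac12]$, and $\eta_k/\tau_{k+1}\le\log(\tau_{k+1}/\tau_k)$ for $k\ge1$. Hence, for $k\ge1$,
$$
\log\kappa(P_{k+1}^{-1}P_k)\le4|\eta_{k+1}-\eta_k|+4(1+\eta_k+\eta_{k+1})\log\frac{\tau_{k+1}}{\tau_k}. \tag{15}
$$

Choose $\eta\in(0,\frac12]$ such that $(1+\eta)^2/(1-\eta)^2\le\bar K_0$. Set $\eta_0=\eta$ and $\eta_1=0$, so that $K_0\le K_1\le\bar K_0$. Let $C=e^{24}\bar K_0$.

The later steps are organized in stages $l=0,1,\ldots$. Stage $l$ consists of $3^l$ consecutive steps with $\eta_k=(2/3)^l\eta$. It raises $\tau$ from $2^l\eta$ to $2^{l+1}\eta$. It begins at the first step $k\ge2$ at which all earlier stages are complete and $\bar K_k\ge16^{l+1}C$. Such a step exists because $\bar K_k\to\infty$. At all other steps $k\ge2$, we take $\eta_k=0$. Then $\eta_k\to0$, and so $P_k\to M$.

The first terms on the right of (15) sum to at most $8\sum_l(2/3)^l\eta=24\eta$. The second terms vanish outside the stages, and over stage $l$ they sum to at most $4(1+2(2/3)^l\eta)\log2$. Consequently, from the beginning of stage $l$ until just before the beginning of stage $l+1$,
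$$
K_k\le K_1\,16^{l+1}e^{48\eta}\le16^{l+1}C\le\bar K_k.
$$
Before stage 0, we have $K_k\le K_1\le\bar K_k$. The prescribed bounds therefore hold for all $k$.

Finally, the steps within stages contribute at most $\eta^{-2}\sum_l(3/4)^l$ to $\sum_k\tau_{k+1}^{-2}$. At a step $k\ge2$ spent waiting for stage $l$, we have $\tau_{k+1}=2^l\eta$ and $\bar K_k<16^{l+1}C$. At such a step,
$$
\tau_{k+1}^{-2}\le4C^{1/2}\eta^{-2}\,\bar K_k^{-1/2}.
$$
These terms are summable by assumption. □

In particular, the condition $K_k=O(k^p)$ guarantees convergence exactly when $p\le2$.

## 5 Applications

### 5.1 Updating the SVM preconditioner

Let $a_1,\ldots,a_n\in\mathbb R^m$ be the observations. Let $\omega_1,\ldots,\omega_n$ be the positive scalars determined by the current interior-point iterate in [3, Eq. (7)]. For an index set $\mathcal A$, define the symmetric matrix $Q_{\mathcal A}$ by
$$
y^TQ_{\mathcal A}y=\min_{\beta\in\mathbb R}\sum_{i\in\mathcal A}\frac{(a_i^Ty-\beta)^2}{\omega_i},
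$$
with $Q_\emptyset=0$. Carrying out the minimization shows that the preconditioner of [3, Eq. (13)] is
$$
P_{\mathcal A}=I+Q_{\mathcal A}+\sum_{i\notin\mathcal A}\frac1{\omega_i}\operatorname{diag}(a_ia_i^T).
$$
The class labels cancel from this expression. The system matrix is $M=P_{\{1,\ldots,n\}}$.

The selection rule of [3] includes the index $i$ when
$$
\|a_i\|_2^2/\omega_i\ge\gamma\min(1,\mu^{1/2}), \tag{16}
$$
where $\gamma>0$ is a parameter and $\mu$ is the complementarity measure. The following bound does not depend on the number or timing of later enlargements.

**Proposition 7** *Let $P_k=P_{\mathcal A_k}$, where $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$. Put $R=\max_i\|a_i\|_2$ and $\Theta=R^2\sum_{i\notin\mathcal A_0}\omega_i^{-1}$. Then $K_k\le\exp(10\Theta)$, and for $k\ge1$ the iterates (3) satisfy*
$$
\|x_*-x_k\|_M\le2\tanh^k(5\Theta/2)\,\|x_*-x_0\|_M.
$$
*If all observations are nonzero and $\mathcal A_0$ is chosen by (16), then*
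$$
\Theta\le\frac{n\gamma R^2}{\min_i\|a_i\|_2^2}\,\mu^{1/2}.
$$

*Proof* Let $\mathcal A\subseteq\mathcal B$, and put $t=R^2\sum_{i\in\mathcal B\setminus\mathcal A}\omega_i^{-1}$. For a given $y$, the minimizing $\beta$ for $\mathcal A$ is a weighted mean of the numbers $a_i^Ty$, or may be taken to be zero if $\mathcal A$ is empty. Hence $|\beta|\le R\|y\|_2$. Using this $\beta$ as a trial value for $\mathcal B$ gives
$$
0\preceq Q_{\mathcal B}-Q_{\mathcal A}\preceq4tI.
$$
The diagonal terms removed in passing from $\mathcal A$ to $\mathcal B$ sum to a matrix between $0$ and $tI$. Since both preconditioners dominate $I$,
$$
P_{\mathcal B}\preceq(1+4t)P_{\mathcal A},\qquad P_{\mathcal A}\preceq(1+t)P_{\mathcal B}.
$$
Thus $\kappa(P_{\mathcal B}^{-1}P_{\mathcal A})\le e^{5t}$.

Taking $\mathcal A=\mathcal A_0$ and $\mathcal B=\{1,\ldots,n\}$ gives $K_0\le e^{5\Theta}$. The sets $\mathcal A_j\setminus\mathcal A_{j-1}$ are disjoint, so the remaining factors of (1) have product at most $e^{5\Theta}$. The error bound follows from (2). For the last assertion, each $i\notin\mathcal A_0$ satisfies $\omega_i^{-1}<\gamma\mu^{1/2}/\|a_i\|_2^2$. □

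For fixed nonzero observations and bounded $\gamma$, the convergence factor is therefore $O(\mu^{1/2})$. This is the order obtained in [3] for a preconditioner that is never updated.

### 5.2 A restart criterion

When the product (1) grows large, Proposition 3 indicates when to discard the search direction. Suppose that numbers $\ell_j\ge\log\kappa(P_j^{-1}P_{j-1})$ are available for $j\ge1$. For the SVM preconditioner, the preceding proof supplies them.

Regard step 0 as a restart. If the latest restart was at step $i$, restart at the first step $j$ for which $\ell_{i+1}+\cdots+\ell_j>1$, by setting $p_j=P_j^{-1}r_j$.

**Proposition 8** *Suppose that $\kappa(P_j^{-1}M)\le\bar\kappa$ for all $j$, and let $W_k=\sum_{j=1}^{k-1}\ell_j$. For any $t>0$, the restarted method satisfies $\|x_*-x_k\|_M\le e^{-t}\|x_*-x_0\|_M$ whenever*
$$
k\ge\sqrt{\bar\kappa}\left(t+\sqrt{2(1+W_k)\,t}\right).
$$

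*Proof* The first $k$ steps form at most $1+W_k$ cycles. Within each cycle the product (1), taken from the start of that cycle, is less than $4\bar\kappa$. Let $\theta=-\log q(4\bar\kappa)$, so that $\theta\ge\bar\kappa^{-1/2}$.

By Proposition 3, a cycle of length $n_i$ multiplies the error by at most $e^{-\lambda_i}$, where $\lambda_i=\log\cosh(n_i\theta)$. Inverting this relation gives
$$
n_i\theta=\lambda_i+\log\left(1+\sqrt{1-e^{-2\lambda_i}}\right)\le\lambda_i+\sqrt{2\lambda_i}.
$$
Let $\Lambda=\sum_i\lambda_i$. Summing over the cycles and applying the Cauchy–Schwarz inequality, we obtain $k\theta\le\Lambda+\sqrt{2(1+W_k)\Lambda}$. The condition on $k$ therefore implies $\Lambda\ge t$. □

For example, if $\ell_j\le\bar\kappa^{-1/2}$ at every step, then any $k\ge\sqrt{\bar\kappa}\,(4t+1)$ satisfies the condition. The usual order of complexity is retained even if the preconditioner drifts throughout the solve.

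## 6 Discussion

We have extended the Chebyshev bound to the standard PCG recurrence with arbitrary symmetric positive-definite preconditioners. The condition number is replaced by the product of the condition numbers along the sequence $M,P_0,P_1,\ldots$. Bounds on this product determine the worst-case error to within the factor given in Sect. 4.3, and they determine exactly when convergence is guaranteed.

For the SVM solver, keeping the search direction is safe when the omitted weight $\Theta$ is small. More care is needed when an update is triggered by slow progress. By Proposition 5, even a switch to the exact preconditioner then preserves the slow rate, whereas a restart would finish the solve in one step.

Our results assume exact arithmetic, and we have not performed numerical experiments. The upper bound is proved only for (3). It does not replace the analyses of flexible methods in [6, 10], because changes of a fixed size at every step make $K_k$ grow geometrically. We do not know whether the flexible recurrence also satisfies (2).
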